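# Which Smooth Objective Functions Are Upper Lipschitz Stable under Every Polyhedral Feasible Set Mapping?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a quadratic objective function with parametric linear part and a polyhedral feasible set mapping, the optimal set mapping is known to be upper Lipschitz continuous, with a uniform constant, wherever the optimal value function is upper semicontinuous. We determine all $C^2$ functions $h$ on an open convex subset of $\mathbb R^n$ that can take the place of the quadratic function. Upper Lipschitz continuity holds for all polyhedral feasible set mappings with bounded graph exactly in three cases: $h$ is concave; $h$ is convex and is affine on each line along which its second derivative has a zero; or $h$ equals $g/\ell$ or $\ell\pm\sqrt g$, with $g$ quadratic, $\ell$ affine, and positive denominator or radicand. Uniform constants exist for all these mappings exactly if $h$ is concave, convex with constant Hessian kernel, or quadratic. For $h\in C^2(\mathbb R^n)$ we also characterize the existence of uniform constants when unbounded graphs are allowed. In particular, among the $C^2$ functions on $\mathbb R^n$ that are neither convex nor concave, only the quadratic polynomials are stable.

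**Keywords** Polyhedral multifunction · Optimal set mapping · Upper Lipschitz continuity · Quadratic growth · Fractional programming · Quadrics

## 1 Introduction

We consider the parametric optimization problem

$$P(p,q):\qquad f(x,p):=h(x)+p^{\mathsf T}x\to\min_x\quad\text{subject to}\quad x\in F(q).\tag{1.1}$$

Here $\Omega\subset\mathbb R^n$ is nonempty, open and convex, and $h\in C^2(\Omega)$. The multifunction $F:\mathbb R^m\rightrightarrows\mathbb R^n$ has its values in $\Omega$ and is *polyhedral*, that is, its graph is a finite union of convex polyhedra. For $t=(p,q)$, the *optimal value function* and the *optimal set mapping* are

$$\varphi(t):=\inf\{f(x,p)\mid x\in F(q)\},\qquad \Psi(t):=\{x\in F(q)\mid f(x,p)=\varphi(t)\}.$$

For quadratic $h$, this model is stable without any constraint qualification or second-order condition. If $h$ is also convex and $\operatorname{gph}F$ is convex, then $\Psi$ is polyhedral and hence upper Lipschitz continuous (Robinson 1981). Convexity of $h$ was removed in (Klatte 1985), although $\Psi$ then need not be polyhedral. Convexity of $\operatorname{gph}F$ was replaced by upper semicontinuity of $\varphi$ in (Klatte 2025). In all these results, one constant serves for all reference parameters. For recent work on moduli of such mappings, see (Cánovas et al. 2025, Camacho 2026).

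For other objective functions, the literature offers sufficient conditions. These include second-order conditions at the solution under consideration (Bonnans and Shapiro 2000, Gfrerer and Klatte 2016), and error bounds for strongly convex functions composed with a linear map (Luo and Tseng 1992). For polynomial data there are Hölder estimates with exponents depending on degree and dimension (Li et al. 2018).

Since the theorems of Klatte do not rest on polyhedrality of $\Psi$, it is unclear how much of the quadratic structure they need. We therefore ask: *for which $h$ does the stability theorem hold for every polyhedral $F$?* We are not aware of earlier work on this question.

The answer has a positive and a negative side. For $F$ with bounded graph, upper Lipschitz continuity extends to the functions $g/\ell$ and $\ell\pm\sqrt g$ described in the abstract, whose graphs lie in quadrics. On the other hand, it holds for no other $C^2$ function that is neither convex nor concave. Among the functions that are neither convex nor concave, the uniform constant singles out the quadratic polynomials.

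The negative side rests on the classical fact that a doubly ruled surface is a quadric, and we use its proof by three lines (Hilbert and Cohn-Vossen 1952). Related characterizations of quadrics are the theorem on surfaces of order two in (Marchaud 1936) and the theorem of Maschke, Pick and Berwald, see (Nomizu and Sasaki 1994). We need a version for $C^2$ functions in any dimension, with possibly singular Hessians, and prove it in full. On the positive side, the passage from quadratic growth to stability is a standard strategy (Bonnans and Shapiro 2000). Our exchange step is modelled on proximity arguments as in (Granot and Skorin-Kapov 1990), and the treatment of quotients follows (Dinkelbach 1967). Sufficiency for concave and for composite convex functions uses familiar arguments, which we include for completeness.

Section 2 fixes the terminology and collects three known lemmas. In Section 3, four propositions prepare three classification theorems. These concern upper Lipschitz continuity (Theorem 3.1), uniform constants (Theorem 3.2) and unbounded feasible sets (Theorem 3.3). Section 4 discusses special cases and examples.

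## 2 Terminology and preliminaries

Norms are Euclidean, and $B$ is the closed unit ball. We write $H(x):=\nabla^2h(x)$, and $C[v]:=v^{\mathsf T}Cv$ for a symmetric matrix $C$. A *quadratic* polynomial has degree at most two. A *chord* is a nonempty intersection of $\Omega$ with a line.

We represent $\operatorname{gph}F$ as the union of the graphs of finitely many mappings

$$F_j(q)=\{x\mid A^jx\le b^j(q)\},\qquad b^j\text{ affine}.\tag{2.1}$$

We call $F$ *bounded* if its graph is bounded. In this case the convex hull of its range is a compact subset of $\Omega$.

Let $\bar t\in D\subset\operatorname{dom}\Psi$. Then $\Psi$ is *upper Lipschitz continuous at $\bar t$ relative to $D$ with constant $L$* if

$$\Psi(t)\subset\Psi(\bar t)+L\|t-\bar t\|B\quad\text{for all }t\in D\text{ near }\bar t.\tag{2.2}$$

The pair $(D,\bar t)$ is *admissible* if $\varphi$ is upper semicontinuous at $\bar t$ relative to $D$. We study three properties of $h$.

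- **(S)** For every bounded polyhedral $F$ and every admissible pair, (2.2) holds with some $L$.
- **(US)** For every bounded polyhedral $F$ there is an $L$ such that (2.2) holds for all admissible pairs.
- **(US$_\infty$)** $\Omega=\mathbb R^n$, and the statement in (US) holds for every polyhedral $F$, bounded or not.

Three types of functions will occur. They are not mutually exclusive.

- **Type I.** $h$ is concave.
- **Type II.** $h$ is convex, and $H(x)v=0$ implies that $h$ is affine on $\Omega\cap(x+\mathbb Rv)$.
- **Type III.** There are a quadratic polynomial $g$ and an affine function $\ell$ such that either $h=g/\ell$ with $\ell>0$ on $\Omega$, or $h=\ell\pm\sqrt g$ with $g>0$ on $\Omega$.

Let $X\subset\Omega$ be a nonempty polytope and $S:=\operatorname{argmin}_Xf(\cdot,p)$. A number $c>0$ is a *growth constant* of $f(\cdot,p)$ on $X$ if

$$f(x,p)-\min_Xf(\cdot,p)\ge c\operatorname{dist}(x,S)^2\quad\text{for all }x\in X\text{ in some neighborhood of }S.$$

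**Lemma 2.1.** (Hoffman 1952) *For each matrix $M$ there is a $\kappa>0$ such that $\operatorname{dist}(x,\{y\mid My\le d\})\le\kappa\|(Mx-d)_+\|$ for all $x$ and all $d$ for which the system is solvable.*

The solvable right-hand sides form a closed cone. Hence, for a Lipschitz map $d(\cdot)$, the multifunction $t\mapsto\{x\mid Mx\le d(t)\}$ has a closed domain and is Lipschitz on it in the Hausdorff distance. In particular, if $\operatorname{gph}F$ is a polytope, then $\varphi$ is continuous on $\operatorname{dom}\Psi=\mathbb R^n\times\operatorname{dom}F$, and all pairs are admissible.

**Lemma 2.2.** (Luo and Sturm 2000) *Let $r$ be a quadratic polynomial that is nonnegative on a polytope $X$, and let $S:=\{x\in X\mid r(x)=0\}$ be nonempty. Then there is a $c>0$ with $r(x)\ge c\operatorname{dist}(x,S)^2$ for all $x\in X$.*

**Lemma 2.3.** (Klatte 2025) *Every quadratic polynomial has property* (US$_\infty$).

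This is Theorem 3.3 of that paper in the pointwise form given by its proof. The proof combines Proposition 3.1 there with the constants of the finitely many mappings (2.1).

## 3 Classification of the stable objective functions

We first describe the only obstruction to stability. Given $x\in\Omega$ and a unit vector $v$, put $\gamma(s):=h(x+sv)$. We call $(x,v)$ a *flat end* if

$$\gamma''(0)=0\quad\text{and}\quad\gamma''>0\text{ on }(0,\sigma]\text{ for some }\sigma>0.\tag{3.1}$$

The flat end is *regular* if $H(x)v\ne0$. By considering the endpoints of the components of $\{\gamma''>0\}$, one sees that $h$ has no flat end if and only if it satisfies the following line condition.

**(L)** On each chord, the second derivative of $h$ is either positive throughout or nonpositive throughout.

**Proposition 3.1.** *Let $(x,v)$ be a flat end, and put $X:=x+[0,\sigma]v$ and $\bar p:=-\gamma'(0)v$.*

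*(a) The mapping $p\mapsto\operatorname{argmin}_Xf(\cdot,p)$ is not upper Lipschitz continuous at $\bar p$.*

*(b) If the flat end is regular and $w:=-H(x)v$, then the mapping $q\mapsto\operatorname{argmin}_{X+qw}f(\cdot,\bar p)$, defined for small $q\ge0$, is not upper Lipschitz continuous at $0$.*

*Proof.* (a) The function $\gamma$ is strictly convex on $[0,\sigma]$. So for $s\in[0,\sigma]$ and $p_s:=-\gamma'(s)v$, the only minimizer is $x+sv$. But $\|p_s-\bar p\|=\gamma'(s)-\gamma'(0)=o(s)$.

(b) For $q=0$ the only minimizer is $x$. Let $x+s_qv+qw$ be a minimizer for $q>0$. Upper Lipschitz continuity would give $s_q=O(q)$. Then $s_q<\sigma$ for small $q$, so $v$ is a feasible direction, and

$$0\le v^{\mathsf T}\big(\nabla h(x+s_qv+qw)-\nabla h(x)\big)=-q\|H(x)v\|^2+o(q).$$

This is a contradiction. $\square$

The next proposition is the geometric core of the paper.

**Proposition 3.2.** *Suppose that $H(x^0)$ is indefinite for some $x^0\in\Omega$ and that $h$ has no regular flat end. Then $h$ is of type III.*

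*Proof.* We say that a quadratic polynomial $Q(x,z)$ on $\mathbb R^n\times\mathbb R$ *annihilates* $h$ on a set $V$ if $Q(x,h(x))=0$ for all $x\in V$. Hypothesis and conclusion are unaffected by affine changes of $x$ and by adding affine functions to $h$. So we may *normalize at* any given point, which means moving it to the origin and arranging that $h(x)=C[x]+o(\|x\|^2)$.

*Step 1: normal form and uniqueness.* Normalize at a point with nonzero Hessian, and let $Q$ annihilate $h$ near $0$. Comparing terms up to order two gives

$$Q(x,z)=\alpha\,(C[x]-z)+z\,(\ell(x)+\beta z),\qquad\ell\text{ linear}.$$

If $C[v]\ne0$, then

$$s\mapsto s\,h(sv)\quad\text{and}\quad s\mapsto h(sv)^2\quad\text{are linearly independent near }s=0,\tag{3.2}$$

because they vanish to the exact orders three and four. Such vectors $v$ are dense, so $\alpha=0$ forces $\ell=0$ and $\beta=0$. Thus a nonzero local annihilator is unique up to a factor and can be written as

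$$Q(x,z)=C[x]-z+z\,(\ell(x)+\beta z).\tag{3.3}$$

*Step 2: closure.* Let $C$ be indefinite, let (3.3) annihilate $h$ on an open set $V$, and let $y\in\Omega\cap\operatorname{cl}V$. Put $e:=(y,h(y))$. We claim that

$$\partial_zQ(e)\ne0\quad\text{and}\quad H(y)\text{ is indefinite}.\tag{3.4}$$

The $C^2$ function $x\mapsto Q(x,h(x))$ vanishes at $y$ together with its first two derivatives. With $w(v):=(v,\nabla h(y)^{\mathsf T}v)$, this says that for all $v$

$$Q(e)=0,\qquad\nabla Q(e)^{\mathsf T}w(v)=0,\qquad\nabla^2Q[w(v)]=-\partial_zQ(e)\,H(y)[v].$$

The homogenization $\widehat Q(x,z,\tau)=C[x]+z(\ell(x)+\beta z-\tau)$ therefore satisfies

$$\widehat Q\big(\lambda(e,1)+(w(v),0)\big)=-\tfrac12\,\partial_zQ(e)\,H(y)[v]\qquad(\lambda\in\mathbb R,\ v\in\mathbb R^n).$$

The arguments on the left fill a hyperplane of $\mathbb R^{n+2}$. Taking $\ell(x)+\beta z-\tau$ as a new coordinate shows that $\widehat Q$ has at least two positive and two negative eigenvalues. It therefore takes both signs on every hyperplane, and (3.4) follows.

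*Step 3: a local annihilator for $n=2$.* Let $H(y)$ be indefinite, and let $U\subset\Omega$ be an open convex neighborhood of $y$ on which $H$ is indefinite. There $H$ is nonsingular, so any flat end in $U$ would be regular. Hence (L) holds on $U$.

Let $x\in U$ and $v\ne0$ with $H(x)[v]=0$. By (L), the second derivative of $h$ is nonpositive on $U\cap(x+\mathbb Rv)$. For small $\varepsilon>0$, the vector $v_\varepsilon:=v+\varepsilon H(x)v$ satisfies $H(x)[v_\varepsilon]>0$. So the second derivative is positive on $U\cap(x+\mathbb Rv_\varepsilon)$. Letting $\varepsilon\downarrow0$, we see that $h$ is affine on $U\cap(x+\mathbb Rv)$.

Choose coordinates in which $y=0$ and the axes are the null directions of $H(0)$. Near $0$, the null directions of $H(x)$ are $(1,a(x))$ and $(b(x),1)$, where $a,b$ are continuous and vanish at $0$. For a small $\delta>0$ and $k=-1,0,1$, let $\Lambda_k$ be the line through $(0,k\delta)$ with direction $(1,a(0,k\delta))$. The graph of $h$ over $U\cap\Lambda_k$ lies in a line of $\mathbb R^3$. Choose three points on each of these three lines. A quadratic polynomial in three variables has ten coefficients, so some $Q\ne0$ vanishes at the nine points. It then vanishes on the three lines.

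The second axis meets the $\Lambda_k$ transversally in three distinct points of $U$. For $x$ near $0$, the line through $x$ with direction $(b(x),1)$ therefore also meets them in three distinct points of $U$. On the part of this line in $U$, the function $h$ is affine, so $Q(\cdot,h(\cdot))$ is a quadratic polynomial with three zeros. Hence $Q(x,h(x))=0$, and $Q$ annihilates $h$ near $y$.

*Step 4: a global annihilator for $n=2$.* Normalize at $x^0$. By Steps 1 and 3, a polynomial $Q$ of the form (3.3) annihilates $h$ near $0$. Let $V$ be the largest open subset of $\Omega$ on which it does so, and let $y\in\Omega\cap\operatorname{cl}V$. By (3.4) and Step 3, some $Q'\ne0$ annihilates $h$ on an open neighborhood of $y$ on which $H$ is indefinite. This neighborhood meets $V$, so $Q'$ is a multiple of $Q$ by Step 1. Thus $y\in V$. Since $\Omega$ is connected, $V=\Omega$.

*Step 5: arbitrary $n$.* Normalize at $x^0$, and put $N_\pm:=\{v\mid\pm C[v]>0\}$ and $N:=N_+\cup N_-$. Let $\Pi$ be a plane spanned by some $u\in N_+$ and $v\in N_-$. The restriction of $h$ to $\Omega\cap\Pi$ satisfies the hypotheses of the proposition. By Step 4, it is annihilated by a polynomial (3.3) with a linear form $\ell_\Pi$ on $\Pi$ and a number $\beta_\Pi$.

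Every $v\in N$ lies in such a plane. By (3.2), the numbers $\lambda(v):=\ell_\Pi(v)$ and $\beta(v):=\beta_\Pi$ do not depend on the choice of the plane through $v$. Since $\beta(u)=\beta(v)$ for all $u\in N_+$ and $v\in N_-$, the function $\beta$ is constant. The function $\lambda$ is homogeneous, and

$$\lambda(u+sv)=\lambda(u)+s\lambda(v)\quad\text{if }u\in N_+,\ v\in N_-,\ u+sv\in N_+.\tag{3.5}$$

Choose a basis $e_1,\dots,e_n$ of $\mathbb R^n$ in the open set $N_-$, and let $\ell$ be the linear form with $\ell(e_i)=\lambda(e_i)$. Applying (3.5) $n$ times gives $\lambda(u+y)=\lambda(u)+\ell(y)$ for $u\in N_+$ and small $y$. With $y=\varepsilon u$ we obtain $\lambda=\ell$ on $N_+$, and then (3.5) yields $\lambda=\ell$ on $N_-$. So the polynomial (3.3) with these $\ell$ and $\beta$ annihilates $h$ on $\Omega\cap N$. By density it does so on $\Omega$.

By (3.4), the function $\partial_zQ(x,h(x))=2\beta h(x)+\ell(x)-1$ has no zero in $\Omega$. It equals $-1$ at the origin, so it is negative on $\Omega$. If $\beta=0$, then $h=C[x]/(1-\ell)$ with $1-\ell>0$. If $\beta\ne0$, then

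$$2\beta h=1-\ell-\sqrt{(1-\ell)^2-4\beta C[x]},$$

and the radicand equals $(\partial_zQ)^2>0$. In both cases $h$ is of type III. $\square$

The following two propositions provide the sufficiency part.

**Proposition 3.3.** *Let $h$ be of type I, II or III, let $X=\{x\mid Ax\le b\}\subset\Omega$ be a nonempty polytope, and let $p\in\mathbb R^n$. Then $f(\cdot,p)$ has a growth constant on $X$.*

*For type I, every $c>0$ is a growth constant. If $h$ is convex and $\ker H(x)$ does not depend on $x$, there is a growth constant that depends only on $h$, $A$ and a compact subset of $\Omega$ containing $X$.*

*Proof.* Put $S:=\operatorname{argmin}_Xf(\cdot,p)$ and $\nu:=\min_Xf(\cdot,p)$.

*Type I.* The function $r:=f(\cdot,p)-\nu$ is concave and nonnegative on $X$. If it vanishes at the barycenter of a face, it vanishes on that face. Each $x\in X$ is a convex combination $\sum\lambda_ix^i$ of the barycenters of a chain of faces. The convex hull of those $x^i$ with $r(x^i)=0$ lies in one face on which $r=0$, hence in $S$. Therefore

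$$\operatorname{dist}(x,S)\le\operatorname{diam}X\sum_{r(x^i)>0}\lambda_i,\qquad r(x)\ge\sum_i\lambda_ir(x^i).$$

There are finitely many barycenters, so $r\ge\rho\operatorname{dist}(\cdot,S)$ on $X$ for some $\rho>0$. Thus every $c>0$ is a growth constant.

*Type II.* Fix $\bar x\in S$ with a Lagrange multiplier $u\ge0$, and put $\Delta(x):=h(x)-h(\bar x)-\nabla h(\bar x)^{\mathsf T}(x-\bar x)\ge0$. Then

$$f(x,p)-\nu=\Delta(x)+u^{\mathsf T}(b-Ax).\tag{3.6}$$

Let $K:=\ker H(\bar x)$, and let $E$ be the orthogonal projector onto $K^\perp$. The zero set of $\Delta$ is $\Omega\cap(\bar x+K)$. Indeed, this set is contained in the zero set by the definition of type II. Conversely, if $\Delta(x)=0$, then $\Delta$ vanishes on $[\bar x,x]$ by convexity, and so $x-\bar x\in K$.

At a zero $y$ of $\Delta$ we have $\nabla\Delta(y)=0$. If $H(y)v=0$, then $\Delta$ vanishes on $\Omega\cap(y+\mathbb Rv)$, whence $v\in K$. So $H(y)$ is positive definite on $K^\perp$. With $I:=\{i\mid u_i>0\}$, formula (3.6) gives

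$$S=\{x\in X\mid E(x-\bar x)=0,\ (b-Ax)_i=0\text{ for }i\in I\}.$$

Choose $\mu>0$ with $H(y)[v]>2\mu$ for all $y\in S$ and all unit vectors $v\in K^\perp$. This inequality persists for $y$ in some $S+\delta B\subset\Omega$. For $x\in X\cap(S+\delta B)$, the projection $y$ of $x$ onto $\bar x+K$ also lies in $S+\delta B$. Taylor's formula at $y$ then gives $\Delta(x)\ge\mu\|E(x-\bar x)\|^2$. Decreasing $\delta$, we may also assume $(b-Ax)_i\le u_i$ for $i\in I$. Hence

$$f(x,p)-\nu\ge\mu\|E(x-\bar x)\|^2+\sum_{i\in I}(b-Ax)_i^2\ge\frac{\min\{\mu,1\}}{\kappa^2}\operatorname{dist}(x,S)^2,$$

where $\kappa$ comes from Lemma 2.1 and depends only on $A$, $E$ and $I$.

If $h$ is convex with constant Hessian kernel, then it is of type II and $E$ is fixed. One $\mu$ serves on a given compact set, and there are finitely many sets $I$. This proves the last assertion.

*Type III.* Put $k(x):=\nu-p^{\mathsf T}x$, so that $f(\cdot,p)-\nu=h-k$. If $h=g/\ell$, then $h-k=(g-k\ell)/\ell$, and we put $X':=X$. If $h=\ell+\varepsilon\sqrt g$ with $\varepsilon=\pm1$, then the affine function $\chi:=\varepsilon(k-\ell)$ equals $\sqrt g>0$ on $S$. So the polytope $X':=X\cap\{\chi\ge0\}$ is a neighborhood of $S$ in $X$, and on it

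$$h-k=\frac{\varepsilon(g-\chi^2)}{\sqrt g+\chi}.$$

In both cases the denominator is positive and bounded on $X'$. The numerator is a quadratic polynomial that is nonnegative on $X'$ and has the zero set $S$ there. Lemma 2.2 gives a growth constant. $\square$

**Proposition 3.4.** *Let $F$ be bounded and polyhedral. There are constants $\kappa,M\ge0$, depending only on $h$ and $F$, with the following property. Let $(D,\bar t)$ be admissible, $\bar t=(\bar p,\bar q)$, and let $c$ be a growth constant of $f(\cdot,\bar p)$ on each nonempty set $F_j(\bar q)$. Then (2.2) holds with $L:=2\kappa+6(M\kappa+1)/c$.*

*Proof.* Let $M$ bound $\|H\|$ on the convex hull of the range of $F$. Given $x\in F_j(q)$ and $\bar x\in F_j(\bar q)$, consider the linear system in $w$

$$x-w\in F_j(\bar q),\qquad\bar x+w\in F_j(q).\tag{3.7}$$

It has the solution $w=x-\bar x$, and its residual at $w=0$ has norm at most $\|b^j(q)-b^j(\bar q)\|$. By Lemma 2.1, it has a solution with $\|w\|\le\kappa\|q-\bar q\|$, where $\kappa$ depends only on the representation (2.1).

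Suppose that (2.2) fails. Then there are $t^k\to\bar t$ in $D$ and $x^k\in\Psi(t^k)$ with $\operatorname{dist}(x^k,\Psi(\bar t))>L\|t^k-\bar t\|$. As in (Klatte 2025, Prop. 3.1), we reduce to one component. Passing to a subsequence, we may assume $x^k\in F_j(q^k)$ for a fixed $j$, and $x^k\to x^0\in F_j(\bar q)$. Admissibility gives $f(x^0,\bar p)=\lim\varphi(t^k)\le\varphi(\bar t)$. Therefore

$$x^0\in S:=\operatorname{argmin}_{F_j(\bar q)}f(\cdot,\bar p)\subset\Psi(\bar t).$$

Fix a large $k$, and write $x=x^k$, $(p,q)=t^k$ and $\tau:=\|t^k-\bar t\|$. Let $\bar x$ be a point of $S$ nearest to $x$, so that $d:=\|x-\bar x\|>L\tau$. Take a solution $w$ of (3.7) with $\|w\|\le\kappa\tau\le d/2$, and put $x':=x-w$. Then $\operatorname{dist}(x',S)\ge d/2$ and $\|x'-\bar x\|\le3d/2$. For large $k$, the point $x'$ lies in the neighborhood of $S$ on which the growth inequality holds.

Optimality of $x$ gives $f(x'+w,p)\le f(\bar x+w,p)$. Hence

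$$\begin{aligned}\frac{c\,d^2}{4}\le f(x',\bar p)-f(\bar x,\bar p)&\le\big(h(x')-h(\bar x)-h(x'+w)+h(\bar x+w)\big)+(\bar p-p)^{\mathsf T}(x'-\bar x)\\&\le(M\|w\|+\tau)\,\|x'-\bar x\|\le\tfrac32(M\kappa+1)\,\tau d.\end{aligned}$$

So $d\le6(M\kappa+1)\tau/c\le L\tau$, a contradiction. $\square$

We can now answer the question raised in Section 1.

**Theorem 3.1.** *Let $\Omega\subset\mathbb R^n$ be open and convex, and let $h\in C^2(\Omega)$. The following statements are equivalent.*

*(a) $h$ has property* (S).

*(b) For each compact segment $X\subset\Omega$, the mapping $p\mapsto\operatorname{argmin}_Xf(\cdot,p)$ is upper Lipschitz continuous at every $p$.*

*(c) $h$ satisfies the line condition* (L).

*(d) $h$ is of type I, II or III.*

*(e) For each $p$, the function $f(\cdot,p)$ has a growth constant on each nonempty polytope in $\Omega$.*

*If $H$ is indefinite at some point, these statements hold if and only if $h$ is of type III. They are then also equivalent to the following one.*

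*(f) For each fixed $p$, each compact segment $X\subset\Omega$ and each $w\in\mathbb R^n$, the mapping $q\mapsto\operatorname{argmin}_{X+qw}f(\cdot,p)$, defined for small $q\ge0$, is upper Lipschitz continuous at $0$.*

*Proof.* Statement (a) implies (b) and (f), since these concern mappings $F$ whose graphs are polytopes. Proposition 3.1(a) gives (b) $\Rightarrow$ (c).

Assume (c). If $h$ is concave, it is of type I. If $h$ is convex, it is of type II by (L). Let $h$ be neither. We claim that $H$ is indefinite somewhere. If not, there are a point $x$ at which $H(x)$ is positive semidefinite and nonzero, and a nonempty open set $U$ on which $H$ is negative semidefinite. Choose $y\in U$ with $H(x)[y-x]>0$. Then (L) gives $H(y)[y-x]>0$, a contradiction. So Proposition 3.2 applies, and (d) holds.

Propositions 3.3 and 3.4 give (d) $\Rightarrow$ (e) $\Rightarrow$ (a).

Finally, let $H$ be indefinite at some point. Then types I and II are excluded. If (f) holds, there is no regular flat end by Proposition 3.1(b). So $h$ is of type III by Proposition 3.2. $\square$

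The requirement of a uniform constant shortens the list.

**Theorem 3.2.** *Let $\Omega\subset\mathbb R^n$ be open and convex, and let $h\in C^2(\Omega)$. The following statements are equivalent.*

*(a) $h$ has property* (US).

*(b) The cone $\{v\mid H(x)[v]>0\}$ does not depend on $x\in\Omega$.*

*(c) $h$ is concave, or convex with constant Hessian kernel, or a quadratic polynomial.*

*If $\Omega=\mathbb R^n$, they are also equivalent to* (S).

*Proof.* (a) $\Rightarrow$ (b). By Theorem 3.1, (L) holds. Fix a unit vector $v$. The set $\Omega_v:=\{x\in\Omega\mid H(x)[v]>0\}$ is open, so it suffices to show that it is closed in $\Omega$.

Let $\bar x\in\Omega\cap\operatorname{cl}\Omega_v$. Choose a closed cube $W$ centered at $\bar x$ and a $\sigma>0$ with $W+[-\sigma,\sigma]v\subset\Omega$. Put $F(q):=q+[-\sigma,\sigma]v$ for $q\in W$, and $F(q):=\emptyset$ otherwise. Let $L$ be the constant from (US).

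For $q\in W\cap\Omega_v$, the function $\gamma(s):=h(q+sv)$ is strictly convex by (L). So $\Psi(-\gamma'(s)v,q)=\{q+sv\}$ for $|s|\le\sigma$. Now (2.2) gives $|s|\le L|\gamma'(s)-\gamma'(0)|$ for small $s$, and thus $H(q)[v]\ge1/L$. Letting $q\to\bar x$ shows that $\bar x\in\Omega_v$.

(b) $\Rightarrow$ (c). If $h$ is convex, then $\ker H(x)$ is the complement of the cone in (b), and so it is constant. Let $h$ be neither convex nor concave. Since (b) implies (L), the proof of Theorem 3.1 shows that $h$ is of type III, hence $C^\infty$, and that $C:=H(x^0)$ is indefinite for some $x^0$.

Every $v$ with $C[v]=0$ is a limit of vectors of the cone in (b). To see this, use $v+\varepsilon Cv$ if $Cv\ne0$, and otherwise $v+\varepsilon u$ with $C[u]>0$. As $v$ itself is not in the cone, $H(x)[v]=0$ for all $x$.

If $C[u]>0>C[w]$, then the plane spanned by $u$ and $w$ contains two independent null vectors of $C$. On this plane the form $H(x)$ is therefore a multiple of $C$, and so $H(x)[u]/C[u]=H(x)[w]/C[w]$. It follows that $H(x)=\lambda(x)C$ with a smooth function $\lambda$. Symmetry of the third derivatives gives

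$$(\partial_u\lambda)\,Cw=(\partial_w\lambda)\,Cu\quad\text{for all }u,w.$$

Since $\operatorname{rank}C\ge2$, for each $u$ there is a $w$ with $Cw\notin\mathbb R\,Cu$. Hence $\lambda$ is constant, and $h$ is quadratic.

(c) $\Rightarrow$ (a). For quadratic $h$ this is Lemma 2.3. In the other two cases, Proposition 3.3 provides a growth constant on the sets $F_j(\bar q)$ that is independent of $\bar t$ and $j$. Proposition 3.4 then gives (US).

Now let $\Omega=\mathbb R^n$ and assume (S). We verify (c), which is trivial for concave $h$. If $h$ is convex, it is of type II. So $H(x)v=0$ makes $h$ affine on the whole line $x+\mathbb Rv$. It is then affine on all parallel lines (Rockafellar 1970, Thm. 8.6), and the Hessian kernel is constant.

If $h$ is neither convex nor concave, it is of type III. A quadratic polynomial that is positive on $\mathbb R^n$ has the form $\|Mx+a\|^2+\rho$ with $\rho>0$, so its square root is convex. This excludes $h=\ell\pm\sqrt g$. Hence $h=g/\ell$, and $\ell$ is constant because it is positive on $\mathbb R^n$. $\square$

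It remains to admit unbounded feasible sets, as in Lemma 2.3. Let $h\in C^2(\mathbb R^n)$ be convex with constant Hessian kernel $K\ne\mathbb R^n$. The component $a$ of $\nabla h$ in $K$ is constant. Therefore

$$h(x)=\theta(Ex)+a^{\mathsf T}x,\qquad G(y):=\nabla^2\theta(y)\text{ positive definite for all }y\in\mathbb R^r,\tag{3.8}$$

where the $r$ rows of $E$ are an orthonormal basis of $K^\perp$ and $\theta(y):=h(E^{\mathsf T}y)$. For a subspace $Z\subset\mathbb R^r$, let $P_Z(y)$ be the projector onto $Z$ that is orthogonal for the inner product defined by $G(y)$.

**Theorem 3.3.** *A function $h\in C^2(\mathbb R^n)$ has property* (US$_\infty$) *if and only if it is concave, or quadratic, or of the form (3.8) with*

$$\sup_y\|G(y)^{-1}\|<\infty\quad\text{and}\quad\sup_y\|P_Z(y)\|<\infty\ \text{ for each subspace }Z\subset\mathbb R^r.\tag{3.9}$$

*Proof.* For $\theta$ as in (3.8), let $y_Z(\pi,w)$ be the minimizer of $\theta(y)+\pi^{\mathsf T}y$ over $w+Z$, if it exists. By strict convexity and the implicit function theorem, $y_Z$ is a $C^1$ map on an open set. At a point where it takes the value $y$,

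$$\partial_wy_Z=I-P_Z(y),\qquad\partial_\pi y_Z=-P_Z(y)\,G(y)^{-1}.\tag{3.10}$$

*Necessity.* Let $h$ be neither concave nor quadratic. By Theorem 3.2, it has the form (3.8). Given $Z$, put $F(q):=E^{\mathsf T}(q+Z)$ for $q\in\mathbb R^r$. Then $\Psi(p,q)=\{E^{\mathsf T}y_Z(Ep,q)\}$ on the open set $D:=\operatorname{dom}\Psi$, and $\varphi$ is continuous there. Every $y\in\mathbb R^r$ occurs as a value, namely for $q=y$ and $p=-E^{\mathsf T}\nabla\theta(y)$. So the uniform constant bounds the derivatives (3.10) for all $y$. This gives the second part of (3.9), and the choice $Z=\mathbb R^r$ gives the first.

*Sufficiency.* Quadratic functions are covered by Lemma 2.3. In the other two cases we construct a finite family of multifunctions $\Gamma(t)=\{x\mid Mx\le d(t)\}$, with $d$ Lipschitz and $\Gamma(p,q)\subset F(q)$. The family will have the property that every $x\in\Psi(t)$ satisfies

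$$x\in\Gamma(t)\subset\Psi(t)\quad\text{for some member }\Gamma.\tag{3.11}$$

Let $x\in\Psi(t)\cap F_j(q)$, omit the index $j$ in (2.1), and let $I$ be the set of constraints active at $x$. Put $\Phi(q):=\{x'\in F_j(q)\mid A_Ix'=b_I(q)\}$.

If $h$ is concave, then $f(\cdot,p)$ attains its minimum on $\Phi(q)$ at the relative interior point $x$, so it is constant there. We take $\Gamma(t):=\Phi(q)$.

Let (3.8) and (3.9) hold. Then $\theta$ is strongly convex, so each $y_Z$ is defined everywhere, and it is Lipschitz by (3.10). The Karush–Kuhn–Tucker conditions at $x$ read

$$E^{\mathsf T}\nabla\theta(Ex)+a+p+A_I^{\mathsf T}u=0,\qquad u\ge0.\tag{3.12}$$

Put $Z:=E\ker A_I$, and fix a linear map $R:Z\to\ker A_I$ with $ERz=z$. Define $\pi(p)\in Z$ by $\pi(p)^{\mathsf T}z=(a+p)^{\mathsf T}Rz$ for $z\in Z$, and put $w(q):=EA_I^+b_I(q)$, where $A_I^+$ is the pseudoinverse. Then $Ex\in w(q)+Z$, and (3.12) gives $\nabla\theta(Ex)+\pi(p)\perp Z$. So $Ex=y_Z(\pi(p),w(q))$. We take

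$$\Gamma(t):=\{x'\in\Phi(q)\mid Ex'=y_Z(\pi(p),w(q))\}.$$

All points of this set satisfy (3.12) with the same $u$. By convexity they minimize $f(\cdot,p)$ on $F_j(q)$, as $x$ does. So (3.11) holds. In both cases $\Gamma$ depends only on $(j,I)$.

By Lemma 2.1, the members $\Gamma$ have closed domains and a common Lipschitz constant $L$ on them. Let $(D,\bar t)$ be admissible, and suppose that (2.2) fails along $t^k\to\bar t$ in $D$ with $x^k\in\Psi(t^k)$. We may assume that (3.11) holds for all $(t^k,x^k)$ with the same $\Gamma$. Then $\Gamma(\bar t)\ne\emptyset$, and each $x\in\Gamma(\bar t)$ is a limit of points of $\Gamma(t^k)\subset\Psi(t^k)$. Hence $f(x,\bar p)=\lim\varphi(t^k)\le\varphi(\bar t)$, which shows $\Gamma(\bar t)\subset\Psi(\bar t)$. It follows that $\operatorname{dist}(x^k,\Psi(\bar t))\le L\|t^k-\bar t\|$, a contradiction. $\square$

## 4 Special cases and examples

**Remark 4.1.** We record some consequences of the theorems and their proofs.

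(i) For $h\in C^2(\mathbb R^n)$ that is neither convex nor concave, each of (S), (US) and (US$_\infty$) holds if and only if $h$ is quadratic. This is a converse of Lemma 2.3.

(ii) The necessity proofs use only mappings $F$ with convex graph, and for each of them a single set $D$ on which $\varphi$ is continuous. So the same classifications result in the graph-convex setting of (Klatte 1985). They also result if $\varphi$ is required to be upper semicontinuous on all of $D$, as in (Klatte 2025, Thm. 3.3).

(iii) Suppose that $H$ is locally Lipschitz and (S) fails. Then $\|p_s-\bar p\|=O(s^2)$ in the proof of Proposition 3.1(a). So on some segment there is no upper Hölder estimate with an exponent greater than $1/2$. For such functions, Hölder stability with exponents greater than $1/2$ on all segments therefore already implies (S).

(iv) The indefiniteness assumption for statement (f) of Theorem 3.1 cannot be dropped. For $h(x)=x^4$ on $\mathbb R$, the minimizer over an interval is the projection of the unconstrained minimizer. So (f) holds, while (L) fails.

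(v) Let $G(y)^{-1}$ be bounded. The second condition in (3.9) then holds if $G(y)$ is bounded, since $\|P_Z(y)\|^2\le\|G(y)\|\,\|G(y)^{-1}\|$. It also holds if $\theta$ is separable, by the bound on diagonally weighted projectors in (Stewart 1989).

The first two examples separate (S) from (US), and the third separates (US) from (US$_\infty$).

**Example 4.1.** Let $h(x)=x_1/x_2$ on $\Omega=\{x\in\mathbb R^2\mid x_2>0\}$. Its Hessian is indefinite everywhere, and $h$ is of type III. So (S) holds, but (US) does not. To see the latter directly, take $F(q)=\{q\}\times[\frac12,2]$ for $q\in[0,1]$. For $q>0$ and $p_2$ near $q$, the minimizer has $x_2=\sqrt{q/p_2}$. Its derivative with respect to $p_2$ at $p_2=q$ is $-1/(2q)$, which is unbounded as $q\downarrow0$. $\square$

**Example 4.2.** The relative entropy $h(x)=x_1\log(x_1/x_2)$ on the open positive quadrant satisfies

$$H(x)[v]=\frac{(v_1-x_1v_2/x_2)^2}{x_1}.$$

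So $\ker H(x)=\mathbb Rx$, and $h$ is linear along rays. Thus $h$ is of type II with a nonconstant Hessian kernel. It has (S) but not (US). $\square$

**Example 4.3.** Let $h(x)=\exp\|x\|^2$ on $\mathbb R^2$. Then $H(x)=h(x)(2I+4xx^{\mathsf T})$, so $h$ is strongly convex and has (US). Let $e_1,e_2$ be the unit vectors and $Z=\mathbb Re_1$. At $x=(1,s)$ we find $P_Z(x)e_2=\frac23s\,e_1$. Hence (3.9) is violated, and (US$_\infty$) fails. $\square$

The last two examples concern small departures from a quadratic function.

**Example 4.4.** Let $h(x)=x_1x_2+\varepsilon x_1^3$ with $\varepsilon>0$, let $p=0$, and let $F(q)=[0,1]\times\{-q\}$ for $q\in[0,1]$. For $0\le q\le\min\{1,3\varepsilon\}$ we have

$$\Psi(0,q)=\big\{\big(\sqrt{q/(3\varepsilon)},\,-q\big)\big\}.$$

So an arbitrarily small cubic term destroys upper Lipschitz continuity, even under perturbation of the constraints alone. This is typical: a comparison of degrees shows that no polynomial of degree at least three is of type III. Such a polynomial therefore fails (S) on every open convex set on which it is neither convex nor concave. $\square$

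**Example 4.5.** The assumption $h\in C^2$ cannot be relaxed to Lipschitz continuity of the gradient. The function $h(x)=x_1|x_1|$ on $\mathbb R^n$ has a Lipschitz gradient and is neither convex, concave nor quadratic. Substitute

$$x_1=y_1-y_2,\qquad y_1,y_2\ge0,\qquad y_1y_2=0.$$

This turns (1.1) into a problem with the quadratic function $y_1^2-y_2^2$, a polyhedral feasible set mapping, and a linear part depending linearly on $p$. The optimal value is unchanged, and $\Psi$ is a linear image of the new optimal set mapping. By Lemma 2.3, $h$ satisfies the estimate required in (US$_\infty$). A classification below the class $C^2$ would have to include such piecewise quadratic functions, and we leave it open. $\square$
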